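# Uniform convergence barriers for W-methods in stiff optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the global minima of W-method discretizations of singularly perturbed control problems. The problems have dissipative fast dynamics, satisfy a sufficient optimality condition of Mangasarian type, and have solutions of uniformly bounded variation. If the matrix of the method is the Jacobian at the current state, or its stiff block, then no W-method converges uniformly in the stiffness on this class, whatever the number of stages and however they share controls. For a frozen, sufficiently large stiff block we determine all methods that do converge uniformly. Their error in the optimal value has uniform order exactly one, and classical order $p$ requires at least $2p-1$ stages. L-stable examples of classical orders two and three are constructed.

**Mathematics Subject Classification** 49M25 · 65L04 · 65L06 · 65L11

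## 1 Introduction

Consider, for $0<\varepsilon\le1$, the optimal control problem

$$\text{minimize }\ \int_0^1L(x,u)\,dt+\Phi(Mx(1))\tag{1.1}$$

$$\text{subject to }\ Mx'=f(x,u),\quad u(t)\in U,\quad x(0)=x_0 .\tag{1.2}$$

The state $x=(z,v)\in\mathbb R^d$ has a stiff part $z$ and a possibly absent nonstiff part $v$. Accordingly, $f=(f_1,f_2)$ and $M=\operatorname{diag}(\varepsilon I,I)$. The functions $f,L,\Phi$ are smooth, and only $M$ depends on $\varepsilon$. We make two assumptions.

**(H1)** $U$ is compact and convex, $f$ has a Lipschitz constant $\Lambda$ on $\mathbb R^d\times U$, and the symmetric part of $\nabla_zf_1$ is at most $-\mu I$ for some $\mu>0$.

**(H2)** For each $\varepsilon$ there are an admissible pair $(x^*,u^*)$ and an absolutely continuous row vector $\psi$ whose suprema and total variations are bounded independently of $\varepsilon$. With $\mathcal H(t,x,u)=L(x,u)+\psi(t)f(x,u)+\psi'(t)Mx$ and a fixed $\nu>0$, they satisfy

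$$\mathcal H(t,x,u)\ge\mathcal H(t,x^*(t),u^*(t))+\nu|u-u^*(t)|^2,\tag{1.3}$$

$$\Phi(Mx)-\psi(1)Mx\ge\Phi(Mx^*(1))-\psi(1)Mx^*(1)\tag{1.4}$$

for all $x$, all $u\in U$ and almost all $t$.

Inequalities (1.3)–(1.4) are a classical sufficient condition for global optimality [14, 15]. They follow from the first-order conditions if $\Phi$ is convex and the Hamiltonian $L+\psi f$ is jointly convex, uniformly strongly so in $u$. Boundary layers are allowed. We denote the optimal value by $V$.

Hager [7] derived order conditions for Runge–Kutta discretizations of control problems. Lang and Verwer [13] extended them to the W-methods of [17] and proposed the L-stable schemes ROS2 and ROS3WO for stiff problems. They suggested taking as the matrix of the method an approximation of the stiff block of the Jacobian. Their consistency analysis concerns a fixed problem with step size $h\to0$, and their stability analysis concerns the Dahlquist equation. This leaves open whether the discrete optimum is accurate when $\varepsilon$ is not large compared with $h$.

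Without controls, error bounds for Rosenbrock methods in the regime $\varepsilon\ll h$ are classical [8]. Other integrators for stiff control problems include implicit-explicit schemes [9], explicit stabilized schemes [2] and Peer triplets [12]. An asymptotic preserving discretization for the control of the linear Goldstein–Taylor model is given in [1]. We know of no earlier lower bound for all linearly implicit schemes in this regime, and of no characterization of the uniformly convergent ones.

We prove the following about the discrete optimal value $V_h$.

1. Every W-method of order at least two with separate stage controls has an error of at least $c\min(1,h/\varepsilon)^2$ on one scalar, strictly convex, linear-quadratic problem, when the exact stiff block is used. ROS3WO fails on the same problem (Theorem 3.1).
2. If the Jacobian or its stiff block is evaluated at the current state, every W-method fails to converge uniformly on some problem satisfying (H1)–(H2) (Theorem 3.3).
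3. With a frozen, sufficiently large stiff block, uniform convergence on this class is equivalent to three conditions on the coefficients. The uniform order is then exactly one (Theorems 4.1 and 4.2).
4. These conditions and classical order $p$ force at least $2p-1$ stages. The bound is attained for $p=2,3$ (Section 5).

Runge–Kutta methods with positive weights solve the problems in items 1 and 2 exactly, for all $h$ and $\varepsilon$.

The main condition in item 3 says that all weights of the method contain the same matrix factor. The TASE methods of Bassenne, Fu and Mani [3] have this structure by design. Their singly implicit versions and their relation to W-methods are studied in [5, 6]. We borrow the factor used in Section 5 from that line of work. What is new here is that optimal control forces the structure.

## 2 Discrete optimal control problem

Let $h=1/N$, $t_n=nh$ and $\theta=\varepsilon/h$. An $s$-stage W-method gives the problem

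$$\text{minimize }\ J_h=h\sum_{n=0}^{N-1}\sum_{i=1}^sb_iL(x_{ni},u_{ni})+\Phi(Mx_N)\tag{2.1}$$

$$\text{subject to }\ x_{n+1}=x_n+\sum_ib_iy_{ni},\qquad x_{ni}=x_n+\sum_{j<i}\alpha_{ij}y_{nj},\tag{2.2}$$

$$y_{ni}=hM^{-1}f(x_{ni},u_{ni})+hT_n\sum_{j\le i}\gamma_{ij}y_{nj},\qquad u_{ni}\in U.\tag{2.3}$$

We write $\alpha=(\alpha_{ij})$, $\Gamma=(\gamma_{ij})$ and $\mathbf 1=(1,\dots,1)^T$. Throughout, $b^T\mathbf 1=1$ and $\gamma_{ii}=\gamma>0$. *Classical order* means the order for ordinary differential equations with arbitrary fixed $T_n$. Classical order two implies $b^T\Gamma\mathbf 1=0$.

Stages may share a control, as in [13, 16]. We therefore regard a map $\pi:\{1,\dots,s\}\to\{1,2,\dots\}$ as part of the method and require $u_{ni}=u_{nj}$ whenever $\pi(i)=\pi(j)$.

Three choices of the matrix are considered.

- **(F)** *Frozen block:* $T_n=\operatorname{diag}(-K/\varepsilon,0)$ with a fixed symmetric positive definite $K$.
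- **(P)** *Partitioned Jacobian:* $T_n=\operatorname{diag}(\nabla_zf_1(x_n,u_{n1})/\varepsilon,0)$.
- **(J)** *Full Jacobian:* the running cost is appended to the state, and the exact Jacobian of the enlarged system is used. Then $T_n=M^{-1}\nabla_xf(x_n,u_{n1})$, and $J_h$ contains the additional term

$$h\sum_n\nabla_xL(x_n,u_{n1})\sum_{i,j}b_i\gamma_{ij}y_{nj}.\tag{2.4}$$

In (F) and (P) the running cost is treated as a nonstiff component, as in [13, Sects. 6.2, 6.3]. In (P) and (J) the matrix varies with the unknowns, as it does whenever $J_h$ is evaluated by a forward sweep. In all cases $V_h$ is the global minimum of $J_h$. *Uniform convergence* means that $\sup_{0<\varepsilon\le1}|V_h-V|\to0$ as $h\to0$.

We next eliminate the $y_{ni}$. The entries of

$$a(\zeta)=\alpha(I-\zeta\Gamma)^{-1},\qquad \beta(\zeta)^T=b^T(I-\zeta\Gamma)^{-1}$$

are rational functions that vanish at infinity and have no pole other than $1/\gamma$. The matrix $a(\zeta)$ is strictly lower triangular.

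Repeated evaluations of $f$ are merged as in the reducibility concept of [10]. Suppose that the stages $1,\dots,i-1$ have been divided into classes. Stage $i$ joins the class of $j<i$ if $\pi(i)=\pi(j)$ and $\sum_{l\in\mathcal I}(a_{il}-a_{jl})\equiv0$ for every existing class $\mathcal I$. If there is no such $j$, it opens a new class.

Let $\mathcal I_1,\dots,\mathcal I_q$ be the classes in order of appearance, and let $\pi_k$ be the value of $\pi$ on $\mathcal I_k$. With any $i\in\mathcal I_k$, put

$$A_{kl}=\sum_{j\in\mathcal I_l}a_{ij},\qquad B_k=\sum_{j\in\mathcal I_k}\beta_j,\qquad w_k=B_k(0)=\sum_{j\in\mathcal I_k}b_j,\qquad\varphi=\sum_kB_k .$$

Then $\varphi(0)=1$ and $\varphi(\infty)=0$. By induction, all stages in $\mathcal I_k$ have the same argument $(\hat x_{nk},\hat u_{nk})$, and

$$\begin{aligned}\hat x_{nk}&=x_n+h\sum_{l<k}A_{kl}(hT_n)M^{-1}f(\hat x_{nl},\hat u_{nl}),\\ x_{n+1}&=x_n+h\sum_kB_k(hT_n)M^{-1}f(\hat x_{nk},\hat u_{nk}).\end{aligned}\tag{2.5}$$

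We call $\zeta<0$ *generic* if the vectors $(\pi_k,A_{k1}(\zeta),\dots,A_{kq}(\zeta))$, $k=1,\dots,q$, are distinct. By construction, all but finitely many $\zeta<0$ are generic.

## 3 Lower bounds

### 3.1 A test problem

Fix a smooth, compactly supported function $\chi$ with $|\chi'|\le3$ and $\chi(z)=e^z-1$ near $z=0$. Fix any $0<\delta\le1/6$. Our test equation is

$$\varepsilon z'=f(z,u):=\omega-z-\rho\chi(z),\qquad z(0)=0,\qquad u=(\omega,\rho)\in[-\delta,\delta]^2 .\tag{3.1}$$

It satisfies (H1). We use costs

$$L=\sigma f+H,\qquad\Phi(\varepsilon z)=-\sigma\varepsilon z,\qquad H\ge\nu(z^2+|u|^2),\quad H(0,0)=0,\tag{3.2}$$

with $\sigma\in\mathbb R$. The objective equals $\int_0^1H\,dt$. Thus (H2) holds with $z^*=0$, $u^*=0$, $\psi=-\sigma$, and $V=0$. A Runge–Kutta method turns the objective into $h\sum_{n,i}b_iH(z_{ni},u_{ni})$, so it finds the exact solution if its weights are positive.

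For a W-method write $T_n=-\tau_n/\varepsilon$. Collect the values $y_{ni}$ and $f(z_{ni},u_{ni})$ in vectors $\mathbf y_n,\mathbf f_n\in\mathbb R^s$. Then $(\theta I+\tau_n\Gamma)\mathbf y_n=\mathbf f_n$, and for (F) and (P) we obtain

$$J_h=h\sum_n\Big(\sum_ib_iH(z_{ni},u_{ni})+\sigma D_n\Big),\tag{3.3}$$

$$D_n=b^T\mathbf f_n-\theta(z_{n+1}-z_n)=\tau_nb^T\Gamma\mathbf y_n .\tag{3.4}$$

We call the bracket in (3.3) the cost of the step. A step and its cost depend on $h$ and $\varepsilon$ only through $\theta$.

A *cycle* is a finite sequence of admissible steps from $z=0$ back to $z=0$. If a cycle has negative cost, we can repeat it as often as possible and use $u=0$ in the remaining steps. This gives a constant $c>0$ with

$$V_h\le V-c\qquad\text{for }\varepsilon=\theta h\text{ and all small }h.\tag{3.5}$$

In particular, suppose that a cycle has $\sum D_n\ne0$. Then (3.5) holds for $H=\nu(z^2+|u|^2)$, a suitable sign $\sigma=\pm1$ and all small $\nu$.

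### 3.2 Separate stage controls

Consider first

$$\text{minimize }\ \frac12\int_0^1\big((z-1)^2+(u+1)^2\big)\,dt-\varepsilon z(1),\qquad\varepsilon z'=u-z,\quad z(0)=0,\quad|u|\le1 .\tag{3.6}$$

Up to the additive constant $V=1$, the cost has the form (3.2) with $\sigma=1$ and $H=(z^2+u^2)/2$. We take $T_n=-1/\varepsilon$, which falls under both (F) and (P).

**Theorem 3.1** *Apply a W-method of classical order at least two to (3.6), with $T_n=-1/\varepsilon$.*

(i) *If every stage has its own control, there is $c>0$ such that $V-V_h\ge c\min(1,h/\varepsilon)^2$ for all $h$ and $\varepsilon$.*

(ii) *If the last stage has its own control and $b_s\neq0$, then (3.5) holds for all but finitely many $\theta>0$.*

*Proof* In a step from $z=0$, the stage values are $\alpha\mathbf y$ and the stage controls are $(\theta I+\alpha+\Gamma)\mathbf y$. The step is a cycle if $b^T\mathbf y=0$.

(i) The row $b^T\Gamma$ is not a multiple of $b^T$. Otherwise the factor would be the only eigenvalue $\gamma$ of $\Gamma$, and we would have $b^T\Gamma\mathbf 1=\gamma\ne0$. Hence there is $\bar{\mathbf y}$ with $b^T\bar{\mathbf y}=0$ and $b^T\Gamma\bar{\mathbf y}=-1$.

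For $\mathbf y=t\bar{\mathbf y}$ with $t>0$, the controls are $O((1+\theta)t)$ and the cost is at most $-t+C(1+\theta)^2t^2$. Take $t=c'(1+\theta)^{-2}$ with small $c'>0$ in every step.

(ii) Let $G=(\theta I+\alpha+\Gamma)^{-1}$ and let $e_s$ be the last unit vector. The controls $t\mathbf 1+t'e_s$ respect $\pi$ and give

$$\mathbf y=tG\mathbf 1+\frac{t'}{\theta+\gamma}\,e_s .$$

Since $b_s\ne0$, we can choose $t'$ proportional to $t$ so that $b^T\mathbf y=0$. As $(\Gamma-\gamma I)e_s=0$,

$$D=b^T(\Gamma-\gamma I)\mathbf y=t\,b^T(\Gamma-\gamma I)G\mathbf 1 .$$

The coefficient of $t$ is rational in $\theta$ and behaves like $-\gamma/\theta$ as $\theta\to\infty$. It therefore has finitely many zeros. For any other $\theta$, the cost $D+O(t^2)$ is negative for small $t$ of the appropriate sign. □

Part (i) applies to ROS2 and part (ii) to ROS3WO. For both methods the discrete problem is strictly convex. The wrong optimum is thus the only solution of the discrete optimality conditions.

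### 3.3 Methods that use the Jacobian

With shared controls, a W-method can reproduce an implicit Runge–Kutta method on linear problems. A bound for all methods must therefore use the nonlinearity in (3.1). We need the following form of Borel's theorem [4], see also [18, Chap. 1].

*If $g_1,\dots,g_r$ are entire functions whose pairwise differences are nonconstant, and polynomials $P_j$ satisfy $\sum_jP_je^{g_j}\equiv0$, then all $P_j$ vanish.*

Take one step for (3.1) from $z=0$ with $\zeta=hT_0$ and the controls

$$\hat u_{0k}=(t^{\pi_k},\rho\,t^{\pi_k-1}),\qquad0<|\rho|\le\delta .\tag{3.7}$$

For small $t$ these controls are admissible. The stage values and the values of $f$ are then given by the recursion

$$Z_k(t)=\theta^{-1}\sum_{l<k}A_{kl}(\zeta)F_l(t),\qquad F_k(t)=t^{\pi_k}-Z_k(t)-\rho\,t^{\pi_k-1}\big(e^{Z_k(t)}-1\big).$$

It defines entire functions of $t$ that vanish at $t=0$.

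**Lemma 3.2** *If $\zeta$ is generic, then $F_1,\dots,F_q$ are linearly independent.*

*Proof* Suppose that $F_1,\dots,F_{k-1}$ are independent. Since $\zeta$ is generic, the pairs $(\pi_l,Z_l)$, $l\le k$, are distinct. The functions $F_l+Z_l$, $l\le k$, arise from the $F_l$ by a unit triangular transformation, so it suffices to prove their independence. Let

$$\sum_{l\le k}c_l\Big(t^{\pi_l}-\rho\,t^{\pi_l-1}\big(e^{Z_l}-1\big)\Big)\equiv0 .$$

Distinct members of $\{0,Z_1,\dots,Z_k\}$ have nonconstant differences, because they all vanish at zero. For each nonzero member $Z$, Borel's theorem gives

$$\sum_{l:\,Z_l=Z}c_l\,t^{\pi_l-1}\equiv0 .$$

The exponents in this sum are distinct, so these $c_l$ vanish. The remaining terms give $\sum_{l:\,Z_l=0}c_lt^{\pi_l}\equiv0$, again with distinct exponents. □

To close a cycle we use *linear steps*, in which all stage controls equal $(\omega,0)$. With $\tau_n=\tau$, such a step has $\mathbf y_n=(\omega-z_n)(\theta I+\alpha+\tau\Gamma)^{-1}\mathbf 1$. Hence

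$$z_{n+1}-z_n=P\,(\omega-z_n),\qquad P=b^T(\theta I+\alpha+\tau\Gamma)^{-1}\mathbf 1.\tag{3.8}$$

Since $\theta P\to1$ as $\theta\to\infty$, we have $P\ne0$ for all but finitely many $\theta$. For such $\theta$, every linear step satisfies $b^T\mathbf f_n=m\,(z_{n+1}-z_n)$ with a number $m=m(\theta,\tau)$. Moreover, every small $z$ can be steered to zero in one admissible linear step.

For small $t$, the step (3.7) followed by this return is a cycle with

$$D_0+D_1=\sum_k\Big(w_k-\frac m\theta B_k(\zeta)\Big)F_k(t).\tag{3.9}$$

If $\zeta$ is generic and one of the coefficients is nonzero, Lemma 3.2 shows that (3.9) is nonzero for all small $t\ne0$.

**Theorem 3.3** *Take any W-method, with any map $\pi$. For all but finitely many $\theta>0$ the following statements hold.*

(i) *For choice (P), there are $\sigma=\pm1$ and $\nu>0$ such that (3.5) holds for problem (3.1)–(3.2) with $H=\nu(z^2+|u|^2)$.*

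(ii) *For choice (J), estimate (3.5) holds for a problem that consists of at most $s$ copies of (3.1) with a common control $\rho$, a positive definite quadratic form $L$, and $\Phi=0$.*

*Both problems satisfy (H1)–(H2). Their costs depend on the method, on $\theta$ and on $\delta$.*

*Proof* Restricting the controls can only increase $V_h$. We may therefore assume $\pi\equiv1$ and form the classes for this map. Linear steps have $\tau=1$, and we fix $\theta$ with $P\neq0$. In the step (3.7), evaluation of the Jacobian gives $\zeta=-(1+\rho)/\theta$.

(i) The coefficients in (3.9) add up to $1-m\varphi(\zeta)/\theta$. The number $m$ does not depend on $\rho$, and $\varphi$ is a nonconstant rational function. So we can choose $\rho$ such that $\zeta$ is generic and this sum is nonzero. This gives a cycle with $D_0+D_1\ne0$.

(ii) Let $r$ be the largest index with $B_r\not\equiv0$. Then $w_k=0$ for $k>r$. The function $B_r$ is nonconstant because it vanishes at infinity. Choose $\rho\ne0$ such that $\zeta$ is generic and $B_r(\zeta)\ne w_r$.

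By Lemma 3.2 there are arbitrarily small real numbers $\bar\omega_1,\dots,\bar\omega_q$ for which the vectors $\mathbf F_k=(F_k(\bar\omega_j))_{j=1}^q$ form a basis of $\mathbb R^q$. Take $q$ copies of (3.1), so that $z,\omega\in\mathbb R^q$, and make the first step with the control $\bar u=(\bar\omega,\rho)$.

Let $\ell$ be the linear functional with $\ell(\mathbf F_r)=1$ and $\ell(\mathbf F_k)=0$ for $k\ne r$. By (2.5) and (3.4),

$$\ell(\hat z_{0k})=0\quad(k\le r),\qquad\ell\Big(\sum_{i,j}b_i\gamma_{ij}y_{0j}\Big)=\frac{w_r-B_r(\zeta)}{1+\rho}=:\Delta\ne0 .$$

Define

$$L=g^2+\nu(|z|^2+|u|^2),\qquad g(z,u)=\ell(z-\omega)+\kappa\rho,$$

where $\kappa$ is chosen so that $g(0,\bar u)=-\Delta$. Assumption (H2) holds with the zero solution and $\psi=0$.

In the first step, $g=-\Delta$ at $z_0$ and at every class with $w_k\ne0$. By (2.1) and (2.4), the term $g^2$ therefore contributes $\Delta^2-2\Delta^2=-\Delta^2$ to $J_h/h$.

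Now return to zero in $n_0$ linear steps, each with increment $-z_1/n_0$. By (3.8), the controls are bounded by $|z_1|(1+1/|P|)$. They are admissible for every $n_0$ if $\bar\omega$ was taken small enough. In these steps $\rho=0$, and the quantities $z_{ni}-\omega$ and $y_{ni}$ are $O(1/n_0)$. Hence $g^2$ contributes $O(n_0^{-2})$ per step, including (2.4).

Choose first $n_0$ large and then $\nu$ small. The cycle has negative cost, and repeating it gives (3.5). □

*Remark 3.4* The discrete minimizers fail as well. Let $e^2=h\sum_{n,i}(|z_{ni}|^2+|u_{ni}|^2)$. In Theorems 3.1 and 3.3 we have $|\mathbf y_n|\le C|\mathbf f_n|$, and consequently $|J_h-V|\le C(e+e^2)$. Thus (3.5) keeps the minimizing states and controls at a positive distance from the exact solution.

*Remark 3.5* Updating the Jacobian only every $j$th step, with $j$ fixed, does not help. Such a group of steps is one step of a W-method with $js$ stages, to which Theorem 3.3 applies.

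## 4 Stability and uniform convergence

We turn to choice (F). The relevant conditions are listed in Table 1. As usual, $R$ denotes the stability function obtained with the exact Jacobian.

**Table 1** Conditions for uniform convergence with a frozen block

| Number | Condition |
|---|---|
| C1 | $B_k(\zeta)\equiv w_k\varphi(\zeta)$ for all $k$ |
| C2 | $w_k\ge0$ for all $k$ |
| C3 | $\inf_{\xi\ge0}(1+\xi)\varphi(-\xi)>0$ |

**Theorem 4.1** *Assume (H1), (H2) and C1–C3, and use choice (F). Suppose that one of the following holds.*

(a) *The smallest eigenvalue of $K$ is at least $\lambda_0$, a number depending only on the method, $\Lambda$ and $\mu$.*

(b) *$|R|<1$ on $[-\infty,0)$ and $\sup|\nabla_zf_1+K|\le\delta_0$, where $\delta_0>0$ depends only on the method and $K$.*

*Then there are $C,h_0>0$ such that, for all $h\le h_0$ and $0<\varepsilon\le1$, every discrete minimizer satisfies*

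$$|V_h-V|+\sum_{n,k}w_k\int_{t_n}^{t_{n+1}}|\hat u_{nk}-u^*(t)|^2\,dt\le Ch .\tag{4.1}$$

*Proof* All constants below are independent of $h$, $\varepsilon$ and the controls. Let $\lambda$ be the smallest eigenvalue of $K$, and put

$$\eta=(\theta+\lambda)^{-1},\qquad Q=\theta^{-1}\varphi(-K/\theta),\qquad M_h=\operatorname{diag}(hQ^{-1},I).$$

Then $\eta\le1/\lambda$ and $\varepsilon\eta\le h$. The decay of the coefficient functions and C3 give

$$|\theta^{-1}A_{kl}(-K/\theta)|\le C_0\eta,\qquad c\eta I\le Q\le C_0\eta I,\tag{4.2}$$

where $C_0$ depends only on the method. By C3 and $\varphi(0)=1$, we also have $|1/\varphi(-\xi)-1|\le C\xi$ for $\xi\ge0$. Together with C1, this yields

$$M_h(x_{n+1}-x_n)=h\sum_kw_kf(\hat x_{nk},\hat u_{nk}),\qquad|M_h-M|\le Ch.\tag{4.3}$$

*Step 1: stability.* Compare two steps with the same controls. Let $\Delta x=(\Delta z,\Delta v)$ be the difference of the starting values and $\Delta x^+$ that of the results. We claim that

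$$|\Delta z^+|_*\le(1-c\eta)|\Delta z|_*+C\eta|\Delta v|,\qquad|\Delta v^+|\le|\Delta v|+Ch|\Delta x|,\tag{4.4}$$

in a norm $|\cdot|_*$ that is uniformly equivalent to the Euclidean norm.

By (2.5) and (4.2),

$$|\Delta\hat x_k-\Delta x|\le C(\eta+h)|\Delta x|.\tag{4.5}$$

This proves the second inequality in (4.4). It also shows that a change of $v$ alone changes $z^+$ by $O(\eta)|\Delta v|$. We may thus assume $\Delta v=0$. Then $\Delta z^+=\Delta z+Qg$, where $g$ is the difference of the two sums $\sum_kw_kf_1(\hat x_k,\hat u_k)$.

In case (a) put $|z|_*^2=\eta z^TQ^{-1}z$. From (H1), C2 and (4.5) we obtain

$$|\Delta z^+|_*^2=|\Delta z|_*^2+2\eta\,\Delta z^Tg+\eta\,g^TQg\le|\Delta z|_*^2-\eta\big(2\mu-C_1(\eta+h)\big)|\Delta z|^2 .$$

For $\lambda\ge1$, the constant $C_1$ depends only on the method and $\Lambda$. The claim follows for large $\lambda_0$ and small $h_0$.

In case (b) use the Euclidean norm. The difference of $f_1$ at class $k$ is $-K\Delta\hat z_k$, up to a term bounded by $\delta_0|\Delta\hat z_k|+Ch|\Delta z|$. For $\delta_0\le1$, induction over $k$ gives

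$$|\Delta z^+-R(-K/\theta)\Delta z|\le\eta\,(C_2\delta_0+Ch)|\Delta z|,$$

where $C_2$ depends only on the method and $K$. Since $R(0)=R'(0)=1$, the hypothesis on $R$ implies $|R(-\xi)|\le1-c\xi/(1+\xi)$ for $\xi\ge0$. Hence $|R(-K/\theta)|\le1-c\lambda\eta$, and the claim follows for small $\delta_0$ and $h_0$.

A step from $x=0$ gives $z^+=O(\eta)$ and $v^+=O(h)$. Comparison with this step in (4.4) shows that $|z_n|\le C(1+\max_{j<n}|v_j|)$ and $|v_{n+1}|\le|v_n|+Ch(1+|x_n|)$. By Gronwall's lemma, all discrete states and stage values are uniformly bounded.

*Step 2: upper bound for $V_h$.* Take $\hat u_{nk}=u^*(t_n)$. Let $\kappa_n$ be $h$ plus the variation of $(x^*,u^*)$ on $[t_n,t_{n+1}]$, so that $\sum_n\kappa_n\le C$. With $f^*=f(x^*(t_n),u^*(t_n))$ and $d_n=x^*(t_{n+1})-x^*(t_n)$, we have

$$Md_n=hf^*+O(h\kappa_n).$$

As $|d_n|\le\kappa_n$ and $\eta\theta\le1$, this implies $\eta|f_1^*|+h|f_2^*|\le C\kappa_n$. The stages of a step started at $x^*(t_n)$ are therefore $x^*(t_n)+O(\kappa_n)$. By (4.3), its result $x^+$ satisfies

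$$M_h\big(x^+-x^*(t_{n+1})\big)=(M-M_h)d_n+O(h\kappa_n)=O(h\kappa_n).$$

So the local errors in $z$ and $v$ are $O(\eta\kappa_n)$ and $O(h\kappa_n)$.

Let $p_n=|z_n-z^*(t_n)|_*$ and $r_n=|v_n-v^*(t_n)|$. Then (4.4) gives

$$p_{n+1}\le(1-c\eta)p_n+C\eta(r_n+\kappa_n),\qquad r_{n+1}\le r_n+Ch(p_n+r_n+\kappa_n).$$

Summing the first inequality, we find

$$p_n/\eta+c\sum_{j<n}p_j\le C\Big(1+\sum_{j<n}r_j\Big).$$

The second then gives $r_n\le Ch(1+\sum_{j<n}r_j)$, and hence $r_n\le Ch$. It follows that $\sum_{n<N}p_n\le C$ and $\varepsilon p_N\le C\varepsilon\eta\le Ch$.

Thus $M(x_N-x^*(1))=O(h)$. On $[t_n,t_{n+1}]$, the stage values and controls differ from $(x^*,u^*)$ by $O(p_n+r_n+\kappa_n)$. Since $L$ and $\Phi$ are Lipschitz on bounded sets, $V_h\le V+Ch$.

*Step 3: lower bound for $J_h$.* Take any admissible discrete control, and let $\mathcal E$ be the double sum in (4.1). Write $\psi_n=\psi(t_n)$, and let $\bar\psi_n$ be the mean of $\psi$ over $[t_n,t_{n+1}]$.

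Insert $(\hat x_{nk},\hat u_{nk})$ into (1.3), integrate over the step, multiply by $w_k\ge0$ and sum. Using (4.3), we get

$$h\sum_{n,k}w_kL(\hat x_{nk},\hat u_{nk})+\sum_nY_n\ge\int_0^1L(x^*,u^*)\,dt+\big[\psi Mx^*\big]_0^1+\nu\mathcal E,\tag{4.6}$$

where

$$Y_n=\bar\psi_nM_h(x_{n+1}-x_n)+(\psi_{n+1}-\psi_n)M\sum_kw_k\hat x_{nk}.$$

The stages are bounded and $\varepsilon\eta\le h$. Hence $M(\hat x_{nk}-x_n)$ and $M(x_{n+1}-x_n)$ are $O(h)$, and

$$Y_n=\psi_{n+1}Mx_{n+1}-\psi_nMx_n+\bar\psi_n(M_h-M)(x_{n+1}-x_n)+O\Big(h\int_{t_n}^{t_{n+1}}|\psi'|\,dt\Big).$$

The matrix $M_h-M=O(h)$ does not depend on $n$. The sequence $\bar\psi_n$ is bounded and has bounded variation. Summation by parts therefore shows that the terms containing $M_h-M$ add up to $O(h)$. Consequently,

$$\sum_nY_n=\psi(1)Mx_N-\psi(0)Mx_0+O(h).$$

Adding (1.4) at $x=x_N$ to (4.6) gives $J_h\ge V+\nu\mathcal E-Ch$. Together with Step 2, this proves (4.1). □

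None of the three conditions can be dropped, and the order of the value error cannot be raised.

**Theorem 4.2** *Use choice (F) with a scalar $K=\tau>0$.*

(i) *If C1 or C2 fails, then for every $\tau$ there are $\theta>0$ and a cost (3.2) such that (3.5) holds for equation (3.1).*

(ii) *If only C3 fails, there is a problem satisfying (H1)–(H2) on which convergence is not uniform for any sufficiently large $\tau$.*

(iii) *If C1 holds, then for every $\tau$ and all but finitely many $\theta>0$, problem (3.6) has $V-V_h\ge ch$ for $\varepsilon=\theta h$, with $c>0$ independent of $h$.*

*Proof* Let $\zeta=-\tau/\theta$. In (i) and (iii) we exclude the finitely many $\theta$ for which $P=0$ or $\zeta$ is not generic.

(i) Suppose that all coefficients in (3.9) vanish. Their sum gives $m\varphi(\zeta)=\theta$, and hence $B_k(\zeta)=w_k\varphi(\zeta)$ for all $k$. If C1 fails, this can happen for only finitely many $\theta$. Any other $\theta$ yields a cycle with $D_0+D_1\ne0$.

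Now let $w_r<0$, and take the same two-step cycle with small $t\ne0$. The points $(\hat z_{0k},\hat u_{0k})$ are distinct, since the values $F_k(t)$ are distinct by Lemma 3.2. Their last coordinates are nonzero. Choose a smooth $H_0\ge0$ that equals one at the $r$th point and vanishes at the other points and on the plane $\rho=0$. For $\sigma=0$ and $H=H_0+\nu(z^2+|u|^2)$, the cycle has cost $w_r+O(\nu)$. This is negative for small $\nu$.

(ii) Take $\varepsilon z'=-z$, $z(0)=1$, $L=z+u^2$, $\Phi(\varepsilon z)=\varepsilon z$ and $U=[-1,1]$. Then (H2) holds with $\psi=1$, and $V=\varepsilon$. The method gives

$$z_{n+1}=z_n-\theta^{-1}\varphi(-\tau/\theta)\sum_kw_k\hat z_{nk},\qquad\hat z_{nk}=\big(1+O(1/\tau)\big)z_n,$$

uniformly in $\theta$.

Since C3 fails, either $\varphi(-\xi_0)=0$ for some $\xi_0>0$, or $\xi\varphi(-\xi)\to0$ as $\xi\to\infty$. In the first case take $\theta=\tau/\xi_0$, so that all $z_n=1$. In the second case let $\theta\to0$ at fixed $h$, so that all $z_n\to1$. For large $\tau$ we obtain $V_h\ge1/2$ along a sequence with $h\to0$ and $V\to0$.

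(iii) Exclude also the finitely many $\theta$ with $\varphi(\zeta)\in\{0,1\}$. By C1 and (3.4),

$$D_n=\theta\big(1/\varphi(\zeta)-1\big)(z_{n+1}-z_n).$$

Use the control zero in all steps but the last, and the constant $\omega$ there. Then

$$J_h-V=h\Big(\theta\big(1/\varphi(\zeta)-1\big)P\omega+O(\omega^2)\Big).$$

A small fixed $\omega$ of the appropriate sign proves the claim. □

**Corollary 4.3** *Conditions C1–C3 hold if and only if the method has the following property. For all $f,U$ satisfying (H1) there is $\lambda_0$ such that choice (F) with $K=\tau I$, $\tau\ge\lambda_0$, converges uniformly for all costs and initial values satisfying (H2).*

## 5 Construction of uniformly convergent W-methods

We begin with the number of stages that C1 requires.

**Theorem 5.1** *A W-method of classical order $p$ that satisfies C1 has $s\ge2p-1$ stages.*

*Proof* For $x'=1$ the method gives $x_1=x_0+h\varphi(hT)$. Hence $\varphi(\zeta)=1+O(\zeta^p)$.

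Let $r$ be the largest index with $w_r\ne0$. For $T=0$, scheme (2.5) reduces to an explicit Runge–Kutta method with $r$ stages, so $r\ge p$. All indices in $\mathcal I_r$ are therefore at least $p$.

The function $\beta_j$ involves only the trailing block of $\Gamma$ of size $s-j+1$. By C1,

$$\varphi(\zeta)=\frac{B_r(\zeta)}{w_r}=\frac{\mathcal N(\zeta)}{(1-\gamma\zeta)^{s-p+1}},\qquad\deg\mathcal N\le s-p .$$

Over this denominator, the numerator of $1-\varphi$ has exact degree $s-p+1$. It has a zero of order at least $p$ at the origin, so $s-p+1\ge p$. □

To describe our methods, put

$$S=(I-\gamma hT)^{-1},\qquad E=I-S,\qquad g_k=hM^{-1}f(\hat x_{nk},\hat u_{nk}).$$

For a stage $i\in\mathcal I_k$, equation (2.3) is equivalent to

$$y_i=Sg_k-E\sum_{j<i}(\gamma_{ij}/\gamma)\,y_j .$$

The coefficients $\gamma_{ij}$ can be read off from formulas of this shape. In all methods $\hat x_{n1}=x_n$, and stage $i$ has the argument $\hat x_{n,\pi(i)}$.

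The common factor will be $\varphi(hT)=I-E^p$, the singly TASE operator of [5]. It satisfies C3, since $\varphi(-\xi)\ge1/(1+\gamma\xi)$ for $\xi\ge0$.

### 5.1 Second-order W-method

Let $\gamma=1$, $\pi=(1,2,2)$ and

$$\begin{gathered}y_1=Sg_1,\qquad\hat x_{n2}=x_n+y_1,\qquad y_2=Sg_2,\qquad y_3=Sg_2+E(y_1+y_2),\\ x_{n+1}=x_n+\tfrac12(y_1+y_3)=x_n+\tfrac12(I-E^2)(g_1+g_2).\end{gathered}\tag{5.1}$$

Conditions C1–C3 hold. The stability function is

$$R(\zeta)=\frac{1-2\zeta+\zeta^2/2}{(1-\zeta)^3}.$$

At $\zeta=\mathrm it$ the numerator has squared modulus $1+3t^2+t^4/4\le(1+t^2)^3$. Hence the method is L-stable.

### 5.2 Third-order W-methods

We use schemes of the form

$$\begin{gathered}\hat x_{n2}=x_n+\tfrac12Sg_1,\qquad\hat x_{n3}=x_n+S(-I+3E+W)g_1+2Sg_2,\\ x_{n+1}=x_n+\tfrac16(I-E^3)(g_1+4g_2+g_3).\end{gathered}\tag{5.2}$$

They satisfy C1–C3.

For $W=0$ and any $\gamma>0$, five stages suffice. Take $\pi=(1,2,3,3,3)$ and

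$$\begin{gathered}y_1=Sg_1,\qquad y_2=Sg_2+\tfrac32Ey_1,\qquad y_3=Sg_3-6Ey_1,\\ y_{j+1}=y_3+E(y_1+4y_2+y_j),\quad j=3,4,\\ \hat x_{n2}=x_n+\tfrac12y_1,\qquad\hat x_{n3}=x_n-y_1+2y_2,\qquad x_{n+1}=x_n+\tfrac16(y_1+4y_2+y_5).\end{gathered}\tag{5.3}$$

To obtain L-stability we choose $\gamma=1/2$ and $W=-3E^2+\frac32E^3$. This is realized with seven stages by $\pi=(1,1,1,2,3,3,3)$ and

$$\begin{gathered}y_1=Sg_1,\qquad y_2=Sg_1+Ey_1,\qquad y_3=Sg_1+Ey_2,\\ y_4=Sg_2+\tfrac34E(y_3-y_2),\qquad y_5=Sg_3-3E(y_3-y_2),\\ y_{j+1}=y_5+E(y_1+4y_4+y_j),\quad j=5,6,\\ \hat x_{n2}=x_n+\tfrac12y_1,\qquad\hat x_{n3}=x_n-4y_1+6y_2-3y_3+2y_4,\\ x_{n+1}=x_n+\tfrac16(y_1+4y_4+y_7).\end{gathered}\tag{5.4}$$

For the Dahlquist equation put $\xi=-\zeta/2$. Then $E=\xi/(1+\xi)$ and $\zeta S=-2E$, so (5.2) gives

$$\begin{aligned}R&=1-2E(1+E+E^2)\big(1-E-\tfrac13E^2+E^3-\tfrac12E^4\big)\\&=\frac{1+5\xi+9\xi^2+\frac{17}3\xi^3-\frac53\xi^4-\frac{10}3\xi^5-2\xi^6}{(1+\xi)^7}.\end{aligned}$$

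At $\xi=\mathrm it$ the squared modulus of the numerator is

$$1+7t^2+21t^4+\tfrac{295}9t^6+\tfrac{41}9t^8+\tfrac{40}9t^{10}+4t^{12}.$$

Each coefficient is at most the corresponding coefficient of $(1+t^2)^7$. Hence (5.4) is L-stable. By the maximum principle, both (5.1) and (5.4) meet the requirement on $R$ in Theorem 4.1(b).

It remains to check the order for optimal control in the sense of [7, 13]. Here the problem and $T$ are fixed, and the control is eliminated through a smooth, locally unique minimizer $u(x,\psi)$ of the Hamiltonian. Order $p$ means that the resulting scheme for state and costate has local error $O(h^{p+1})$. This includes classical order $p$.

**Theorem 5.2** *For arbitrary fixed $T$, method (5.1) has order two for optimal control, and methods (5.3) and (5.4) have order three. In particular, Theorem 5.1 is sharp for $p=2,3$.*

*Proof* Write the problem in Mayer form with dynamics $x'=f(x,u)$, and let $\nabla f_k=\nabla_xf(\hat x_{nk},\hat u_{nk})$. Differentiating (2.5) and using C1 gives the transformed adjoint equations

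$$\psi_{n+1}=\psi_n-h\sum_kw_k\xi_k\nabla f_k,\qquad\xi_k=\psi_{n+1}\varphi(hT)+h\sum_l\frac{w_l}{w_k}\,\xi_l\nabla f_l\,A_{lk}(hT),$$

with $\hat u_{nk}=u(\hat x_{nk},\xi_k)$.

For $T=0$ these are the equations of [7] for Heun's second-order method and Kutta's third-order method. Second-order methods with positive weights keep their order [7]. The only additional condition for order three is $\sum_ld_l^2/w_l=1/3$, where $d_l=\sum_kw_kA_{kl}(0)$. Kutta's method has $d=(1/6,1/3,0)$ and satisfies it.

Fix $(x_n,\psi_n)$ and compare the step with the one for $T=0$. Since $\varphi(hT)=I+O(h^p)$, the stages change by $O(h^2)$ and the result by $O(h^3)$. This settles $p=2$.

For $p=3$, the changes of $\hat x_{nk}$ and $\xi_k$ are, up to $O(h^3)$,

$$h^2\sum_lA_{kl}'(0)\,Tf\qquad\text{and}\qquad h^2\sum_l\frac{w_l}{w_k}A_{lk}'(0)\,\psi_n\nabla_xf\,T,$$

with $f$ and $\nabla_xf$ evaluated at the starting point. From (5.2) and $W=O(E^2)$,

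$$\sum_{k,l}w_kA_{kl}(\zeta)=(1-E)\big(\tfrac12+\tfrac12E+O(E^2)\big)=\tfrac12+O(\zeta^2).$$

Thus $\sum_{k,l}w_kA'_{kl}(0)=0$, and the $w$-weighted means of both changes are $O(h^3)$. The result $(x_{n+1},\psi_{n+1})$ therefore changes by only $O(h^4)$. □

## 6 An illustration

The size of the error in Theorem 3.1 can be seen in closed form. ROS2 has

$$b=(\tfrac12,\tfrac12)^T,\qquad\alpha_{21}=1,\qquad\gamma_{21}=-2\gamma,\qquad\gamma=1-\tfrac12\sqrt2 .$$

Apply it to (3.6) with $T_n=-1/\varepsilon$ and small $\theta$. Let $t=2/(7\gamma)$. Use the first step to reach $\bar z=(\gamma-1)t/2$, and take $\mathbf y_n=(t,-t)^T$ afterwards.

Then $z_n=\bar z$ for $n\ge1$. The stage values are $(\bar z,\bar z+t)$. The stage controls are $(\bar z+\gamma t,\ \bar z+(1-3\gamma)t)+O(\theta)$, and they are admissible. Using $2\gamma^2-4\gamma+1=0$, we find

$$D_n=-\tfrac27,\qquad\sum_ib_iH(z_{ni},u_{ni})=\tfrac17+O(\theta).$$

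Hence

$$V_h\le\tfrac67+O(h+\varepsilon/h),\qquad\text{whereas }V=1 .$$

In the stiff limit ROS2 misses the optimal value by at least one seventh. Method (5.1) uses the same matrix $T_n$, the same number of function evaluations and one more linear solve. By Theorem 4.1(b), it gives $V_h=1+O(h)$ uniformly in $\varepsilon$.

## 7 Summary and main conclusions

Order conditions and L-stability do not guarantee that a W-method finds the optimum of a stiff control problem. The optimizer can excite the defect (3.4) in a fixed fraction of the steps and gain an amount that does not vanish with $h$.

For the class (H1)–(H2) we have reached three conclusions. (i) With the current Jacobian or its stiff block, no W-method converges uniformly. (ii) With a sufficiently large frozen block, exactly the methods satisfying C1–C3 do so, and the uniform order of their optimal values is one. (iii) These conditions are compatible with L-stability and with orders two and three for fixed problems, but classical order $p$ needs at least $2p-1$ stages.

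Theorem 3.3 concerns global minima. It does not exclude accurate stationary points of a nonconvex discrete problem, whereas the failure of ROS2 and ROS3WO in Theorem 3.1 affects the unique stationary point. Other rules for choosing $T_n$, such as secant updates, are not covered, and we do not claim that seven stages are minimal for L-stability at order three.
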